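# Sharp Design-based Inference for Quantiles of Individual Treatment Effects under Unknown Monotone Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization-based bands for the distribution of individual treatment effects (ITEs) assume that units do not interfere. We replace this assumption by monotonicity of the spillovers. Every outcome may depend on every treatment, through an unknown mechanism that need not be sparse, smooth or weak. We construct simultaneous bands for ITE quantiles that are valid in finite samples and approach the sharp bounds, and we prove matching lower bounds for all procedures. The effective sample size is the spread $W$ of the number of treated units. For an outcome with $M+1$ levels, the minimax distance between a level $1-\alpha$ band and the sharp bound has order $\sqrt{M/(\alpha W)}$. For a bounded continuous outcome it has order $(\alpha W)^{-1/3}$. Complete randomization has $W=1$ and permits no consistent inference. Bernoulli randomization has $W=\sqrt n$. Drawing the treatment probability at random gives $W=n$, which no design can improve. This design also yields root-$n$ inference for the average direct effect under arbitrary monotone interference. When the direction of a spillover may vary between pairs of units, the best possible value is $W=\sqrt n$, and the same design attains it.

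## 1. Introduction

An average effect does not say how many people a treatment helps or how badly it hurts the others. These questions concern the distribution of individual treatment effects (Heckman et al., 1997). They matter particularly for vaccines and social programs, where one person's treatment also changes the outcomes of others. A vaccinated person protects her contacts, and an assisted job seeker displaces her competitors (Crépon et al., 2013).

Without interference, the marginal distributions of the potential outcomes determine sharp bounds on ITE quantiles (Makarov, 1982; Fan and Park, 2010). Caughey et al. (2023), Su and Li (2024), Chen and Li (2024) and Kim et al. (2026) developed bands that are justified by randomization alone. Du and Li (2026) showed that in a completely randomized experiment (CRE), the band based on the Kolmogorov–Smirnov (KS) statistic attains the sharp bounds asymptotically.

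Work on interference has mostly studied averages and has limited who can affect whom, or by how much. Examples are separated groups (Hudgens and Halloran, 2008), unknown but sparse dependence (Sävje et al., 2021), decay along a network (Leung, 2022), and smooth dependence on the treated share of neighbors (Li and Wager, 2022). The minimax theories of Kandiros et al. (2026) and Karwa and Airoldi (2026) take an interference structure as given. Rosenbaum (2007) and Choi (2017) need no network, the latter by assuming monotonicity. They compare the experiment with a world in which nobody is treated, which does not isolate the effect of a unit's own treatment.

Is sharp inference for individual effects possible when all we know is that spillovers are monotone? We show that it is, and we determine the optimal rates and a rate-optimal design.

First, we show that the band of Du and Li remains valid after an explicit correction, provided the number $N$ of treated units is itself random. The correction depends on the probability of the observed value of $N$. Second, we prove a lower bound for every procedure under every design. It matches the correction in the spread of $N$, the number of outcome levels and the confidence level. Third, we deduce that a simple design is optimal: draw one treatment probability at random, and then toss independent coins with that probability. For a binary outcome, this improves the minimax error from $n^{-1/4}$ under fair coins to $n^{-1/2}$. To our knowledge, these rates are new even for the average effect.

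Section 2 sets up the problem, and Section 3 explains why existing approaches do not solve it. Sections 4 and 5 give the bands and the lower bound. Section 6 derives the minimax rates, and Section 7 concludes. Proofs appear in the supplementary material.

## 2. Framework and notation

There are $n\ge2$ units. Unit $i$ has a fixed potential outcome $Y_i(z)$ for each assignment $z\in\{0,1\}^n$, also written $Y_i(z_i,z_{-i})$. We call the collection of these functions a population. The assignment $Z$ is drawn from a known distribution, the design, and we observe $Z$ and $Y_1(Z),\ldots,Y_n(Z)$. We impose one of two assumptions.

**Assumption 1 (monotone spillovers).** For each $i$ and $t\in\{0,1\}$, the function $Y_i(t,\cdot)$ is either nondecreasing in all coordinates or nonincreasing in all coordinates.

**Assumption 2 (sign-consistent spillovers).** For each $i$, $t\in\{0,1\}$ and $j\ne i$, the function $Y_i(t,\cdot)$ is either nondecreasing in $z_j$ or nonincreasing in $z_j$.

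The directions are unknown, and the effect of a unit's own treatment is unrestricted. Assumption 1 is in the spirit of Manski (2013). It holds for infection status when vaccination can only remove routes of transmission. It also holds for employment when units compete for a fixed number of jobs and treatment can only raise a unit's score. The weaker Assumption 2 allows treatment to raise some competitors' scores and lower others.

Following Sävje et al. (2021), the ITE of unit $i$ at the realized assignment is
$$\tau_i=Y_i(1,Z_{-i})-Y_i(0,Z_{-i}).$$
It is the change that unit $i$'s own treatment makes in the experiment that took place, and it is the usual ITE when there is no interference. Let $F_\tau$, $F_\tau^{-1}$ and $\bar\tau$ be the distribution function, quantile function and mean of $\tau_1,\ldots,\tau_n$. These are random, so our bands are prediction bands, like those of Chen and Li (2024) for treated units.

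Define
$$F_t(b)=\frac1n\sum_{i=1}^n\mathbb 1\{Y_i(t,Z_{-i})\le b\},\qquad \theta(c)=\sup_{b\in\mathbb R}\{F_0(b)-F_1(b+c)\},$$
$$\underline\tau_\beta=\inf\{c:\theta(c)\le1-\beta\}.\tag{1}$$
Thus $\underline\tau_\beta$ is nondecreasing in $\beta$ and equals $-\infty$ for $\beta\le0$. Since $\mathbb 1(y_0\le b)-\mathbb 1(y_1\le b+c)\le\mathbb 1(y_1-y_0>c)$, we have
$$\theta(c)\le1-F_\tau(c),\qquad \underline\tau_\beta\le F_\tau^{-1}(\beta)\quad(0<\beta<1).\tag{2}$$
The bound $\underline\tau_\beta$ is the best possible given $F_0$ and $F_1$ (Du and Li, 2026, Theorem 2).

Fix a design, one of the two assumptions and $\alpha\in(0,1)$. We study three minimax errors. Each is the infimum of those $\varepsilon$ for which some procedure, possibly randomized, meets the following requirement with probability at least $1-\alpha$ in every population satisfying the assumption.

- For $\varepsilon_M$, outcomes lie in $\{0,\ldots,M\}$, and a band $L$ must satisfy $\underline\tau_{\beta-\varepsilon}\le L(\beta)\le F_\tau^{-1}(\beta)$ for all $\beta\in(0,1)$.
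- For $\varepsilon_{\rm cont}$, outcomes lie in $[0,1]$, and $L$ must satisfy $\underline\tau_{\beta-\varepsilon}-\varepsilon\le L(\beta)\le F_\tau^{-1}(\beta)$ for all $\beta\in(0,1)$.
- For $\varepsilon_{\rm avg}$, outcomes lie in $[0,1]$, and an estimator must lie within $\varepsilon$ of $\bar\tau$.

For a band, the right inequality expresses validity and the left one expresses sharpness. All three errors are at most 1. Upper bands follow by reflecting the outcomes.

Let $N=\sum_iZ_i$ and $q(k)=\mathbb P(N=k)$. A design is exchangeable if it is a CRE given $N$. We use three examples.

- In the *window design* of width $w$, $N$ is uniform on $w$ consecutive integers in $[n/4,3n/4]$. The case $w=1$ is a CRE.
- In the *Bernoulli design*, the $Z_i$ are independent fair coins.
- In the *random saturation design*, $p$ is uniform on $[1/3,2/3]$, and given $p$ the $Z_i$ are independent Bernoulli$(p)$.

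Saturations are commonly randomized across many separate groups in order to measure spillovers (Hudgens and Halloran, 2008; Baird et al., 2018). Here one saturation is drawn for the whole population.

## 3. Review of existing approaches

For $0<N<n$, let $\hat F_1$ and $\hat F_0$ be the empirical distribution functions of the observed treated and control outcomes. Define $\hat\theta$ and $\hat{\underline\tau}_\beta$ by substituting them into (1), and let $\hat\tau$ be the difference in means. Du and Li (2026, Theorems 5 and 6) showed that inverting the KS randomization test gives a band of the form $\hat{\underline\tau}_{\beta-g}$. Their $g$ is a KS critical value, of order $n^{-1/2}$ in a balanced CRE.

Interference raises three obstacles to this approach.

**Proposition 1.**

(i) Under any design, there is a population satisfying Assumption 1 in which every ITE is zero, yet $\hat{\underline\tau}_\beta=1$ for all $\beta\in(0,1)$ whenever $0<N<n$.

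(ii) Under Assumption 1, if $q(k)>2\alpha$ for some $k$, then all three minimax errors are at least $1/2$.

(iii) If spillovers are unrestricted and $\alpha<1/4$, then all three minimax errors are at least $1/2$ under every design.

By (i), the KS band can report that nearly everyone benefits when nobody does. By (ii), no other procedure can repair this in a CRE. By (iii), some restriction on spillovers is necessary. Parts (ii) and (iii) are simple instances of known difficulties. Sävje et al. (2021) found that complete randomization requires stronger conditions than Bernoulli randomization, and Basse and Airoldi (2018) proved impossibility results for unrestricted interference.

## 4. Prediction bands for quantiles of individual treatment effects

### 4.1 Comparing treated and control groups under interference

When $N=k$, a treated unit faces $k-1$ other treated units and a control unit faces $k$. The next lemma shows that the cost of interference is controlled by how often this one additional treated unit matters.

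Identify an assignment with its set of treated units, and let $f$ be a $\{0,1\}$-valued function on the subsets of $n-1$ units. Order these units uniformly at random, let $A_k$ consist of the first $k$, and put
$$\iota_f(k)=\mathbb P\{f(A_{k-1})\ne f(A_k)\},\qquad u_k=\frac1k+\frac1{n-k}\qquad(1\le k\le n-1).$$

**Lemma 1.** Let $f_1,\ldots,f_n$ be arbitrary $\{0,1\}$-valued functions, and let
$$d=\frac1k\sum_{i:Z_i=1}f_i(Z_{-i})-\frac1{n-k}\sum_{i:Z_i=0}f_i(Z_{-i}).$$
In a CRE with $k$ treated units,
$$\mathbb E d^2\le u_k+\frac3n\sum_{i=1}^n\iota_{f_i}(k).$$

A monotone function can have $\iota_f(k)=1$ at any given $k$. However, it changes value at most once along the ordering, so $\sum_k\iota_f(k)\le1$. Randomizing $k$ therefore makes the interference term small.

This telescoping is a discrete form of the Margulis–Russo formula (Russo, 1981), whose derivative identity Hu et al. (2022) used to interpret average indirect effects. Lemma 1 is a fixed-size counterpart of the discrete Skorokhod isometry (Privault, 2008). For Assumption 2 we use the classical $\sqrt n$ bound on the total influence of such functions (O'Donnell, 2014, Chapter 2). The supplement proves everything that we need.

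### 4.2 Finite-sample validity and sharpness

We consider two settings, each with its own sequence $\omega_k$.

(a) Assumption 1 holds, the design is exchangeable, and $\omega_k=q(k)$.

(b) Assumption 2 holds, the design is any mixture over $p$ of independent Bernoulli$(p)$ assignments, and $\omega_k=\sqrt n\,u_k/4$.

For an integer $M\ge1$, define the critical value
$$g_M=\sqrt{\frac{2M(u_N+6\omega_N)}{\alpha}}.\tag{3}$$
If $N\in\{0,n\}$, set $g_M=\infty$ and $\hat\tau=0$, and report the band $-\infty$.

**Theorem 1.** In setting (a) or (b), each of the following holds with probability at least $1-\alpha$.

(i) If outcomes lie in $\{0,\ldots,M\}$, then for all $\beta\in(0,1)$,
$$\underline\tau_{\beta-2g_M}\le\hat{\underline\tau}_{\beta-g_M}\le F_\tau^{-1}(\beta).$$

(ii) If outcomes lie in $[0,1]$ and $M$ is any prespecified positive integer, then for all $\beta\in(0,1)$,
$$\underline\tau_{\beta-2g_M}-\frac4M\le\hat{\underline\tau}_{\beta-g_M}-\frac2M\le F_\tau^{-1}(\beta).$$

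(iii) If outcomes lie in $[0,1]$, then $|\hat\tau-\bar\tau|\le g_1$.

The bands need no network data and no estimate of the spillovers. As an example, take Assumption 1, a binary outcome, $\alpha=0.05$, $n=10^6$ and $N=n/2$. Formula (3) gives $g_1<0.03$ under random saturation and $g_1\approx0.44$ under the Bernoulli design.

**Remark 1.** In setting (a), monotonicity enters only through $\sum_k\iota_f(k)\le1$. Suppose instead that each $Y_i(t,\cdot)$ crosses each threshold at most $\kappa$ times in expectation as the other units are treated in random order. The same proof then applies with $\omega_k=\kappa q(k)$. This gives a sensitivity analysis for departures from monotonicity.

**Remark 2.** Validity does not require bounded outcomes. For any prespecified set $B$ of $M$ thresholds, (2) and Lemma A2 show that
$$\max\{\hat F_0(b)-\hat F_1(b'):b,b'\in B,\ b'\ge b+c\}-g_M$$
is a $1-\alpha$ lower bound on $1-F_\tau(c)$, simultaneously in $c$. One may first subtract a prespecified function of pretreatment covariates from each outcome, since this preserves the ITEs and both assumptions.

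## 5. A lower bound for all procedures and designs

The critical value (3) comes from Chebyshev's inequality and a union bound over thresholds. Without interference both steps are wasteful: the KS critical value does not grow with $M$, and it grows only like $\sqrt{\log(1/\alpha)}$. Under monotone interference, neither step can be improved by more than a constant.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Consider any design, any $M\ge1$, any $0<\alpha\le1/10$ and any statistic $T$, possibly randomized. Write
$$r(W)=c_0\min\Big\{1,\sqrt{\frac{M}{\alpha W}}\Big\}.$$

(i) Suppose that $N$ lies in some set of $W$ consecutive integers with probability at least $3/4$. Then there is a population satisfying Assumption 1, with outcomes in $\{0,\ldots,M\}$ and ITEs in $\{0,1\}$, for which
$$\mathbb P\{\theta(0)-r(W)\le T\le\bar\tau+r(W)\}<1-\alpha.\tag{4}$$

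(ii) With no condition on the design, the same conclusion holds with $W=\lfloor2\sqrt n\rfloor+1$ and a population satisfying Assumption 2.

In these populations $\bar\tau$ is the fraction of units that benefit, and $\theta(0)$ is its sharp lower bound. Thus no statistic can reliably come close to the interval between the two. By Chebyshev's inequality, (i) always applies with some $W\le4\,{\rm sd}(N)+1$.

The proof builds a population from many hidden, overlapping communities. Each community has a score, equal to a random offset plus its number of treated members. Scores are grouped into $M+1$ levels, and a unit's outcome is the highest level among its communities. When a community sits at the edge of a level, many of its members have a nonzero ITE at once. The data reveal almost nothing about whether this has happened.

The use of many overlapping random terms follows Talagrand (1996) and the property testing lower bounds of Belovs and Blais (2016). Our offsets form a Poisson process with exponential intensity, as in the max-stable construction of Brown and Resnick (1977). This makes the distribution of the scores explicit at every assignment, so one construction covers all designs.

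## 6. Minimax rates and the choice of design

Below, $\asymp$ denotes equality up to absolute constant factors.

**Theorem 3.** Let $0<\alpha\le1/10$ and $M\ge1$. In every row of Table 1,
$$\varepsilon_M\asymp\min\Big\{1,\sqrt{\frac M{\alpha W}}\Big\},\qquad \varepsilon_{\rm cont}\asymp\min\{1,(\alpha W)^{-1/3}\},\qquad \varepsilon_{\rm avg}\asymp\min\{1,(\alpha W)^{-1/2}\}.$$
For every design, exchangeable or not, the corresponding lower bounds hold with $W=n$ under Assumption 1 and with $W=\sqrt n$ under Assumption 2.

**Table 1.** Effective sample size $W$, and the resulting rates for fixed $\alpha$ and $M$.

| Spillovers | Design | $W$ | $\varepsilon_M$ and $\varepsilon_{\rm avg}$ | $\varepsilon_{\rm cont}$ |
|---|---|---|---|---|
| Monotone | CRE | $1$ | $1$ | $1$ |
| Monotone | Window of width $w$ | $w$ | $w^{-1/2}$ | $w^{-1/3}$ |
| Monotone | Bernoulli | $\sqrt n$ | $n^{-1/4}$ | $n^{-1/6}$ |
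| Monotone | Random saturation | $n$ | $n^{-1/2}$ | $n^{-1/3}$ |
| Sign-consistent | Bernoulli or random saturation | $\sqrt n$ | $n^{-1/4}$ | $n^{-1/6}$ |

Random saturation is therefore minimax among all designs, up to constants, for all three problems and under both assumptions. Given $N$ it is a CRE, so the exact methods for that design remain available to an analyst who rules out interference. Its cost is that the treated share, at which the ITEs are evaluated, is not fixed in advance. The window design describes this trade-off: confining the treated share to an interval of length $h$ leaves an effective sample size of order $nh$.

The factor $\alpha^{-1/2}$ also has a practical meaning. Intervals whose width grows like a Gaussian quantile cannot be valid uniformly over confidence levels, even for the average effect.

Finally, we characterize the exchangeable designs that permit sharp inference.

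**Corollary 1.** Consider a sequence of exchangeable designs under Assumption 1. Then $\varepsilon_{\rm cont}\to0$ for every $\alpha\in(0,1)$ if and only if $\max_kq(k)\to0$.

## 7. Conclusion

Sharp design-based inference for ITE quantiles survives dense and unknown interference, provided spillovers are monotone and the number of treated units is randomized. A corrected KS band attains the minimax rate, and random saturation is a rate-optimal design.

The constants are not optimized, and (3) is informative only in large experiments. Our upper and lower bounds also need not match when the distribution of $N$ is irregular, for example when it has widely separated atoms. Sharp constants and exact rates for such designs remain open.

# Supplementary Material

Appendix A1 proves Proposition 1. Appendix A2 proves the upper bounds, Appendix A3 proves the lower bound, and Appendix A4 combines them.

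## A1. Proof of Proposition 1

For (i), take $Y_i(z)=-\sum_{j\ne i}z_j$. Every ITE is zero, and the observed outcome is $Z_i-N$. Hence $\hat\theta(c)=\mathbb 1(c<1)$ and $\hat{\underline\tau}_\beta=1$.

For (ii) and (iii), compare the population $Y_i(z)=z_i$ with a second population whose ITEs are all zero.

- In (ii), take $Y_i(z)=\mathbb 1(\sum_{j\ne i}z_j<k)$, which satisfies Assumption 1, and let $E=\{N=k\}$.
- In (iii), choose $a\in\{0,1\}$ so that $E=\{N\equiv a\bmod 2\}$ has probability at least $1/2$, and take $Y_i(z)=(a+\sum_{j\ne i}z_j)\bmod2$.

In both cases $\mathbb P(E)>2\alpha$, and the two populations give identical data on $E$.

Suppose $\varepsilon<1/2$. The requirement for a band forces $L(3/4)>0$ in the first population and $L(3/4)\le0$ in the second. Similarly, no estimate is within $\varepsilon$ of both 1 and 0. The two failure probabilities therefore sum to at least $\mathbb P(E)$, so one of them exceeds $\alpha$. ∎

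## A2. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** If $k\in\{1,n-1\}$, then $d^2\le1\le u_k$. Assume $2\le k\le n-2$, and write $\bar\iota=n^{-1}\sum_i\iota_{f_i}(k)$. The diagonal terms in the expansion of $d^2$ sum to at most $u_k$.

For the other terms, choose an ordered pair $(i,j)$ of distinct units uniformly at random, and order the remaining units uniformly at random. Let $R\subset R'\subset R''$ consist of the first $k-2$, $k-1$ and $k$ of them. Write $R+j$ for $R\cup\{j\}$, and set
$$\begin{aligned}
x_1&=f_i(R+j),&x_2&=f_i(R'),&x_3&=f_i(R'+j),&x_4&=f_i(R''),\\
y_1&=f_j(R+i),&y_2&=f_j(R'+i),&y_3&=f_j(R'),&y_4&=f_j(R'').
\end{aligned}$$
The four columns correspond to $(Z_i,Z_j)=(1,1),(1,0),(0,1),(0,0)$. The probabilities of these cases, multiplied by $n(n-1)$, are $k(k-1)$, $k(n-k)$, $k(n-k)$ and $(n-k)(n-k-1)$. Thus the off-diagonal terms have total expectation
$$\mathbb E\Big[\frac{k-1}kx_1y_1-x_2y_2-x_3y_3+\frac{n-k-1}{n-k}x_4y_4\Big]\le\mathbb E[(x_1y_1-x_3y_3)+(x_4y_4-x_2y_2)].$$
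All variables are binary, so
$$\begin{aligned}
x_1y_1-x_3y_3&\le(x_1-x_3)_++(y_1-y_2)_++(y_2-y_3)_+,\\
x_4y_4-x_2y_2&\le(x_4-x_2)_++(y_4-y_3)_++(y_3-y_2)_+.
\end{aligned}$$

Each of these six terms compares one function at two nested sets of sizes $k-1$ and $k$. The index of the function is uniform, and given that index the nested pair is uniform among the other $n-1$ units. The terms $(x_1-x_3)_+$, $(y_1-y_2)_+$ and $(y_3-y_2)_+$ indicate a decrease from the smaller set to the larger one. The other three indicate an increase. The probabilities of a decrease and of an increase sum to $\bar\iota$, so the six expectations sum to $3\bar\iota$. ∎

Theorem 1 rests on two further lemmas. Sums over $k$ run over $1\le k\le n-1$ with $q(k)>0$.

**Lemma A1.** In setting (a) or (b), every function $f=\mathbb 1\{Y_i(t,\cdot)\le b\}$ satisfies $\sum_kq(k)\iota_f(k)/\omega_k\le1$.

**Proof.** In setting (a), the sum is at most the expected number of changes in the monotone binary sequence $f(A_0),\ldots,f(A_{n-1})$. This is at most 1.

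In setting (b), $\omega_k$ does not depend on the design, so by linearity it suffices to treat a fixed $p\in(0,1)$. For $j\ne i$, let $I_j$ be the probability that switching $Z_j$ changes $f$. Let $s_j\in\{-1,1\}$ be the direction of $f$ in coordinate $j$. Then ${\rm Cov}(f,s_jZ_j)=p(1-p)I_j$, and the Cauchy–Schwarz inequality gives
$$p(1-p)\sum_jI_j={\rm Cov}\Big(f,\sum_js_jZ_j\Big)\le\frac12\sqrt{np(1-p)}\le\frac{\sqrt n}4.$$
Conditioning on the number of treated units other than $i$ and $j$ gives
$$p(1-p)\sum_jI_j=\sum_k(n-1)\binom{n-2}{k-1}p^k(1-p)^{n-k}\iota_f(k)=\sum_k\frac{q(k)}{u_k}\iota_f(k).$$
The last step uses $u_k=n/\{k(n-k)\}$. Dividing by $\sqrt n/4$ proves the claim. ∎

**Lemma A2.** For a fixed set $B$ of $M$ real numbers, let
$$D_B=\max_{b\in B}|\hat F_1(b)-F_1(b)|+\max_{b\in B}|\hat F_0(b)-F_0(b)|.$$
In setting (a) or (b),
$$\mathbb E\Big[\frac{D_B^2}{u_N+6\omega_N};\,0<N<n\Big]\le2M,\qquad \mathbb P(D_B>g_M,\ 0<N<n)\le\alpha.$$

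**Proof.** Condition on $N=k$. Let $d_{t,b}$ be the statistic of Lemma 1 for $f_i=\mathbb 1\{Y_i(t,\cdot)\le b\}$, and let $\bar\iota_{t,b}(k)$ be the average of the corresponding $\iota_{f_i}(k)$. Direct calculation gives
$$\hat F_1(b)-F_1(b)=\frac{n-k}nd_{1,b},\qquad \hat F_0(b)-F_0(b)=-\frac knd_{0,b}.$$
By convexity of the square,
$$D_B^2\le\sum_{b\in B}\Big(\frac{n-k}nd_{1,b}^2+\frac knd_{0,b}^2\Big).$$
Lemma 1 therefore yields
$$\mathbb E(D_B^2\mid N=k)\le Mu_k+3\sum_{b\in B}\sum_{t=0}^1\bar\iota_{t,b}(k).$$
Multiply by $q(k)/(u_k+6\omega_k)$ and sum over $k$. The first term contributes at most $M$. By Lemma A1, the second contributes at most $(3/6)\cdot2M=M$. The probability bound follows from Markov's inequality. ∎

**Proof of Theorem 1.** The claims are trivial when $N\in\{0,n\}$. In (i), take $B=\{0,\ldots,M-1\}$ and $h=0$. In (ii), take $B=\{0,1/M,\ldots,(M-1)/M\}$ and $h=1/M$. By Lemma A2, it suffices to work on the event $D_B\le g$, where $g=g_M$. We claim that for all $c$,
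$$\hat\theta(c+2h)\le\theta(c)+g,\qquad\theta(c+2h)\le\hat\theta(c)+g.\tag{A1}$$

In (i), the maxima defining $D_B$ equal the suprema over $\mathbb R$, which gives (A1).

In (ii), they equal the suprema over the lattice $h\mathbb Z$. Given $b$, round $b$ up to a lattice point $b_0$, and round $b+c+2h$ down to a lattice point $b_1$. Then $b_1\ge b_0+c$, so
$$\hat F_0(b)-\hat F_1(b+c+2h)\le\hat F_0(b_0)-\hat F_1(b_1)\le F_0(b_0)-F_1(b_1)+g\le\theta(c)+g.$$
Exchanging the roles of $F$ and $\hat F$ gives the second inequality in (A1).

If $\theta(c)\le1-\beta$, then $\hat\theta(c+2h)\le1-(\beta-g)$. Hence $\hat{\underline\tau}_{\beta-g}\le\underline\tau_\beta+2h$. In the same way, the second inequality gives $\underline\tau_{\beta-2g}\le\hat{\underline\tau}_{\beta-g}+2h$. Together with (2), these prove (i) and (ii).

For (iii), write
$$\hat\tau-\bar\tau=\int_0^1\{(\hat F_0-F_0)(b)-(\hat F_1-F_1)(b)\}\,db.$$
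Jensen's inequality gives $(\hat\tau-\bar\tau)^2\le\int_0^1D_{\{b\}}^2\,db$. Integrate the moment bound of Lemma A2 with $M=1$, and apply Markov's inequality. ∎

## A3. Proof of Theorem 2

Write $|v|$ for the number of ones in $v\in\{0,1\}^n$, and $\oplus$ for coordinatewise addition modulo 2. Both parts follow from one condition: for some fixed $\sigma\in\{0,1\}^n$ and integer $k_0$,
$$\mathbb P(k_0\le|Z\oplus\sigma|<k_0+W)\ge3/4.\tag{A2}$$
In (i), this holds with $\sigma=0$. For (ii), first draw $\sigma$ uniformly and independently of $Z$. Then $|Z\oplus\sigma|$ is Binomial$(n,1/2)$, and it is within $\sqrt n$ of $n/2$ with probability at least $3/4$. Some fixed $\sigma$ therefore satisfies (A2).

Under (A2), we construct a population satisfying Assumption 2, and also Assumption 1 when $\sigma=0$. We say that $T$ *fails* with tolerance $r$ if $T\notin[\theta(0)-r,\bar\tau+r]$.

**Step 1: reductions.** Fix absolute constants $\delta\in(0,1)$ and $n_*$ such that
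$$\tfrac12\sqrt{7\delta}+0.15\,\delta+800/\sqrt{n_*}\le1/20,\qquad 10/n_*\le\delta^2.\tag{A3}$$

Suppose first that $n<n_*$, and choose $t$ with $\mathbb P(Z_1=t)\ge1/2$. Consider two populations without interference in which every unit but the first has outcome 0. The first unit's control and treated outcomes are $(0,1)$ in one population and $(t,t)$ in the other. The data agree when $Z_1=t$, while $\theta(0)=1/n$ in the first population and $\bar\tau=0$ in the second. With tolerance $1/(3n_*)$, $T$ fails with probability at least $1/4>\alpha$ in one of them.

Now let $n\ge n_*$. We may assume $W\le n+1$, since (A2) always holds for $W=n+1$. Put
$$x=\sqrt{M/(\alpha W)}.$$
If $x>\delta$, decrease $M$ toward 1, increase $W$ toward $n+1$, and increase $\alpha$ toward $1/10$, stopping when $\delta/2\le x\le\delta$. This is possible because each integer step changes $x^2$ by a factor of at most 2, and the final value of $x^2$ would be $10/(n+1)\le\delta^2$. These changes preserve (A2). A population with failure probability above the new $\alpha$ also serves for the original parameters.

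It thus suffices to assume $x\le\delta$ and to find a population in which $T$ fails with tolerance $x/4000$ with probability exceeding $\alpha$. The theorem then holds with $c_0=\min\{\delta/8000,1/(3n_*)\}$. Note that $x^2\ge10/(n+1)$, so $nx\ge2\sqrt n$.

**Step 2: a random population.** Set
$$\eta=\frac x{100},\quad\Delta=\Big\lceil\frac1{\alpha x}\Big\rceil,\quad\gamma=\frac1{M\Delta},\quad\rho=1+\eta(e^\gamma-1),\quad S_M=\sum_{m=1}^Me^{-m/M}.$$
Then $\Delta\ge10$, $1/x\le\alpha\Delta\le1.1/x$, $\gamma\le\alpha x/M\le0.1$ and $M/e\le S_M\le M$. Define the level of an integer $s$ by
$$\ell(s)=\min\{M,\max\{0,\lfloor s/\Delta\rfloor\}\}.$$

Let $\mu$ be the law of a random set that contains each unit independently with probability $\eta$. For each set $C$ of units and each $a\in\mathbb Z$, create a Poisson number of communities with member set $C$ and offset $a$, with mean
$$\frac{4\alpha}{S_M}\rho^{-k_0}\mu(C)e^{-\gamma a}.$$
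These counts are mutually independent and independent of $Z$. At $v\in\{0,1\}^n$, the score of a community is $a+\sum_{j\in C}v_j$. Let $G_i(v)$ be the largest level of a community containing $i$, or 0 if there is none. Define
$$Y_i(z)=\begin{cases}G_i(z\oplus\sigma),&\sigma_i=0,\\M-G_i(z\oplus\sigma),&\sigma_i=1.\end{cases}$$

Each $G_i$ is nondecreasing in every coordinate. Hence Assumption 2 holds, and Assumption 1 holds if $\sigma=0$. For either value of $\sigma_i$, writing $v=Z\oplus\sigma$, we have
$$\tau_i=G_i(1,v_{-i})-G_i(0,v_{-i})\in\{0,1\}.$$

**Step 3: the scores at a given assignment.** In Steps 3–5, condition on a value $v$ of $Z\oplus\sigma$ with $k_0\le|v|<k_0+W$.

Let $\mu_v$ include each unit $j$ independently, with probability $\eta$ if $v_j=0$ and $\eta e^\gamma/\rho$ if $v_j=1$. Both probabilities lie in $[\eta,2\eta]$. We have the identity
$$\mu(C)\exp\Big(\gamma\sum_{j\in C}v_j\Big)=\rho^{|v|}\mu_v(C).$$
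The numbers of communities with member set $C$ and score $s$ are therefore independent Poisson variables with means
$$\lambda\,\mu_v(C)e^{-\gamma s},\qquad\lambda=\frac{4\alpha}{S_M}\rho^{|v|-k_0}.\tag{A4}$$
In particular, given the scores, the member sets are independent draws from $\mu_v$. Since $e^\gamma-1\le2\gamma$ and $2\eta\gamma W\le1/50$,
$$1\le\rho^{|v|-k_0}\le e^\gamma\rho^W\le e^{0.12}<5/4,\qquad \frac{4\alpha}M\le\lambda\le\frac{5e\alpha}M.\tag{A5}$$

Call a community *critical of type 1* if its score is $m\Delta$ for some $1\le m\le M$. Call it *critical of type 0* if its score is $m\Delta-1$ for such an $m$. By (A4) and (A5), the counts of the two types are independent Poisson variables with means in $[4\alpha,5\alpha]$.

Choose $t\in\{0,1\}$ so that $v_i=t$ for at least $n/2$ units. Let $H_0$ be the event that there is no critical community. Let $H_1$ be the event that there is exactly one and that it has type $t$. Because $10\alpha\le1$,
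$$\min\{\mathbb P(H_0\mid v),\mathbb P(H_1\mid v)\}\ge4\alpha/e.\tag{A6}$$
Conditioning on either event leaves the law of the noncritical communities unchanged.

**Step 4: the effects differ under $H_0$ and $H_1$.** Switching $v_i$ moves each score by at most one, so it changes the level of no noncritical community. Under $H_0$, it follows that $\bar\tau=0$.

Under $H_1$, let $Q$ be the number of noncritical communities of positive level. This is a Poisson variable with mean at most $\lambda/\gamma\le5e\alpha\Delta\le15/x$. Chebyshev's inequality gives $\mathbb P(Q>25/x)\le0.15x$.

Call unit $i$ *exclusive* if $v_i=t$, it belongs to the critical community, and it belongs to none of these $Q$ communities. Given a value $Q\le25/x$, the units with $v_i=t$ are exclusive independently, each with probability at least $\eta(1-2\eta Q)\ge\eta/2$. Their number has mean at least $n\eta/4$ and variance at most its mean. It is therefore below $n\eta/8$ with probability at most $16/(n\eta)\le800/\sqrt n$.

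Suppose the critical score is $m\Delta$ or $m\Delta-1$. Every exclusive unit has $G_i(0,v_{-i})=m-1$ and $G_i(1,v_{-i})=m$. Its control and treated outcomes are thus $(m-1,m)$ if $\sigma_i=0$, and $(M-m,M-m+1)$ if $\sigma_i=1$. At least half of the exclusive units share one such pair, say $(b,b+1)$. No ITE is negative, so $F_0(b)-F_1(b)$ is at least the fraction of all units with this pair. Consequently,
$$\mathbb P\{\theta(0)<\eta/16\mid v,H_1\}\le0.15x+800/\sqrt n.\tag{A7}$$

**Step 5: the data barely differ under $H_0$ and $H_1$.** For $1\le m\le M$, let $K_m$ count the communities of level $m$. Given $(K_1,\ldots,K_M)$, their member sets are independent draws from $\mu_v$ under both events, and these sets determine the observed outcomes. It suffices to compare the laws of the counts.

Under $H_0$, the $K_m$ are independent Poisson variables, with means $\Lambda_m$, say. Level $m$ contains the $\Delta-2$ noncritical scores $m\Delta+1,\ldots,(m+1)\Delta-2$, each of which satisfies $\gamma s\le2$. Hence
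$$\Lambda_m\ge(\Delta-2)\lambda e^{-2}\ge\frac{3.2}{e^2Mx}.$$

Under $H_1$, one further community is added independently. Let $w_m$ be the probability that its level is $m$, for $0\le m\le M$. By (A4), $w_m\le1/S_M\le e/M$. The likelihood ratio of the counts under $H_1$ relative to $H_0$ is
$$w_0+\sum_{m=1}^Mw_m\frac{K_m}{\Lambda_m}.$$
Under $H_0$, it has mean 1 and variance
$$\sum_{m=1}^M\frac{w_m^2}{\Lambda_m}\le\max_{1\le m\le M}\frac{w_m}{\Lambda_m}\le\frac{e^3x}{3.2}\le7x.$$
The total variation distance between the two laws of the data, and hence of $T$, is at most $\tfrac12\sqrt{7x}$.

**Step 6: conclusion.** Use the tolerance $r=\eta/40=x/4000$. Under $H_0$, $T$ fails whenever $T>r$. When $\theta(0)\ge\eta/16$, it fails whenever $T\le r$, since $\eta/16-r>r$. Step 5, (A7) and (A3) now give
$$\mathbb P(T\text{ fails}\mid v,H_0)+\mathbb P(T\text{ fails}\mid v,H_1)\ge19/20.$$
By (A6) and (A2), the failure probability, averaged over the random population and the assignment, is at least
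$$\frac34\cdot\frac{4\alpha}e\cdot\frac{19}{20}=\frac{2.85}e\,\alpha>\alpha.$$
Some fixed population therefore has failure probability exceeding $\alpha$. ∎

## A4. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** We begin with the upper bounds. Every row has $W\le n$. If $\alpha W\le72$, which includes the CRE, the bounds hold because all errors are at most 1.

Otherwise $\alpha n>72$. For the window design $N\in[n/4,3n/4]$ always. For the other two designs, Chebyshev's inequality given $p$ shows that
$$\mathbb P(N\notin[n/4,3n/4])\le36/n<\alpha/2.$$
Within this range, $u_N\le16/(3n)$. Moreover, $q(k)\le1/w$ for the window design and $q(k)\le n^{-1/2}$ for the Bernoulli design. Under random saturation,
$$q(k)\le3\int_0^1\binom nkp^k(1-p)^{n-k}\,dp=\frac3{n+1}.$$
Thus, when $N\in[n/4,3n/4]$, we have $u_N+6\omega_N\le24/W$ in each remaining row, using setting (b) for the last one. Apply Theorem 1 at level $\alpha/2$, with $M=\lceil(\alpha W)^{1/3}\rceil$ in part (ii). This gives all three upper bounds.

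For the lower bounds, consider a population with integer outcomes and ITEs in $\{0,1\}$. Then $F_\tau^{-1}(\beta)=0$ for $0<\beta\le1-\bar\tau$. Also, $\theta(c)\ge\theta(0)$ for every $c<1$, so $\underline\tau_\beta\ge1$ for $\beta>1-\theta(0)$. Given a band $L$, define
$$T=1-\inf\{\beta\in\mathbb Q\cap(0,1):L(\beta)>0\},$$
where the infimum of the empty set is 1. Whenever $L$ meets the requirement defining $\varepsilon_M$, we have $\theta(0)-\varepsilon\le T\le\bar\tau$. Theorem 2 therefore gives $\varepsilon_M\ge r(W)$.

Dividing the outcomes by $M$ places them in $[0,1]$ and leaves $\theta(0)$ and the fraction that benefit unchanged. The same implication then holds for the requirement defining $\varepsilon_{\rm cont}$, provided $\varepsilon<1/M$. Hence $\varepsilon_{\rm cont}\ge\min\{1/M,r(W)\}$ for every $M$. Choosing $M=\lceil(\alpha W)^{1/3}\rceil$ gives the stated order.

For the average effect, take $M=1$. Since $\theta(0)\le\bar\tau$, any estimator within $r(W)$ of $\bar\tau$ lies in the interval in (4). Thus $\varepsilon_{\rm avg}\ge r(W)$.

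It remains to identify $W$. Theorem 2(i) applies with $W=1$ for a CRE, $W=w$ for the window design, $W=\lfloor2\sqrt n\rfloor+1$ for the Bernoulli design, and $W=n+1$ for every design. Under Assumption 2, Theorem 2(ii) applies to every design. These values agree with those in the theorem up to absolute constants. ∎

**Proof of Corollary 1.** Write $q_*=\max_kq(k)$. If $q_*\not\to0$, then for some $\alpha>0$ Proposition 1(ii) applies along a subsequence, so $\varepsilon_{\rm cont}\not\to0$.

Conversely, suppose $q_*\to0$. Then
$$\mathbb P\{\min(N,n-N)\le q_*^{-1/2}\}\le2(q_*^{-1/2}+1)q_*\to0.$$
Outside this event, $u_N+6q(N)\le8q_*^{1/2}$. Apply Theorem 1(ii) at level $\alpha/2$ with $M=\lceil q_*^{-1/6}\rceil$. For fixed $\alpha$, both $g_M$ and $1/M$ are then $O(q_*^{1/6})$, so $\varepsilon_{\rm cont}\to0$. ∎
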